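# How Much Correction Can Gain for the Sinc Density Estimator, and a Case Where It Is Not Free

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Glad, Hjort & Ushakov turn an estimator whose positive part has mass at least 1 into a density by lowering and truncating it, and prove that its mean integrated squared error (MISE) cannot increase. We determine how much it can decrease for the sinc kernel estimator on the line, given $n$ independent observations from a square integrable density and the same non-random bandwidth before and after correction. The largest ratio of the two errors is of exact order $n^{1/4}$. At the extremal densities, which depend on $n$, the correction takes the MISE from order $n^{-3/4}$ to order $n^{-1}$, whereas no multiple of the positive part improves on $n^{-3/4}$. The upper bound rests on a sharp inequality for clipped band-limited functions. For estimators of mass below 1, the same authors accept an arbitrarily small loss. We show that some loss is in general unavoidable: for every $n$, no bona fide estimator matches a shrunken histogram at all densities.

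*Key words:* admissibility, band-limited functions, bona fide densities, mean integrated squared error, sinc kernel

## 1. Introduction and summary

Some of the most accurate density estimators are not densities themselves. Let $X_1,\dots,X_n$ be independent with a square integrable density $f$ on the line. A leading example is the sinc estimator
$$\hat f(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big),\qquad K(x)=\frac{\sin x}{\pi x}.\tag{1}$$
It can exploit any degree of smoothness of $f$ (Davis, 1977; Glad et al., 2026), but its kernel changes sign and is not Lebesgue integrable. Accuracy will be measured by $\mathrm{MISE}(\hat f)=E\|\hat f-f\|^2$, where $\|\cdot\|$ is the $L^2$ norm. We write $q_+=\max(q,0)$ and $q_-=\max(-q,0)$.

Glad et al. (2003) give a general repair for such estimators. In their 'case 1', where $\int\hat f_+\ge1$, they use
$$\tilde f=(\hat f-\xi)_+,\tag{2}$$
with $\xi\ge0$ determined by $\int\tilde f=1$, and prove that the error never increases. In 'case 2', where $\int\hat f_+<1$, they spread the missing mass over a long interval, at an arbitrarily small cost. This leaves two questions:

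* How large can the gain be in case 1?
* Can a better correction remove the cost in case 2?

Earlier work establishes that corrections do no harm. Gajek (1986) proves this for a weighted MISE. Hall & Murison (1993) show, under regularity conditions, that normalizing the positive part of a higher-order kernel estimator leaves its asymptotic precision unchanged. Neither method is designed for non-integrable estimators such as (1). Later studies of superkernels and the sinc kernel, including Chacón et al. (2007) and Hjort & Ushakov (2026), analyse $\hat f$ and appeal to the fact that $\tilde f$ is at least as good. We are not aware of a published inequality in the opposite direction.

Section 2 answers the first question for the sinc estimator. With a common non-random bandwidth, the supremum over $f$ of $\mathrm{MISE}(\hat f)/\mathrm{MISE}(\tilde f)$ lies between two constant multiples of $n^{1/4}$. The gain in our example comes from the shift $\xi$, and is lost if one only discards negative values and rescales.

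Section 3 answers the second question in the negative, even for corrections that use the data in an arbitrary way. In fact, for step densities on a fixed grid, the only minimax estimator has mass less than 1.

Section 4 explains the exponent, and shows that for slowly decreasing bandwidths a single density can exhibit nearly the full gain along a subsequence. Section 5 contains some remarks. The longer proofs are in the appendix.

## 2. The largest gain in case 1

Unless otherwise stated, $A\lesssim B$ means $A\le CB$ for an absolute constant $C$, and $A\asymp B$ means that also $B\lesssim A$. The estimator (1) always belongs to case 1, since its integral over $[-R,R]$ tends to 1.

We first recall that (2) is a projection, a point of view found in Gajek (1986) and Efromovich (1999). Let $T$ be the metric projection of $L^2$ onto the closed convex set $\{q\ge0:\int q\le1\}$.

**Lemma.** *If $g\in L^2$, $\xi\ge0$ and $u=(g-\xi)_+$ has integral 1, then $Tg=u$.*

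*Proof.* The function $g-u=\min(g,\xi)$ is at most $\xi$, with equality where $u>0$. Hence $\langle g-u,q-u\rangle\le\xi\int q-\xi\le0$ for every $q$ in the set. ∎

Like every such projection, $T$ satisfies
$$\|Tg-Tg^*\|^2\le\langle Tg-Tg^*,g-g^*\rangle,\tag{3}$$
and in particular does not increase distances.

Let $\mathcal B$ be the space of real functions in $L^2$ with spectrum in $[-1,1]$, and let $Pq=K*q$ be the orthogonal projection onto $\mathcal B$. When $h=1$, the estimate $g=\hat f$ belongs to $\mathcal B$, and the correction removes $v=\min(g,\xi)$ from it. If the corrected estimate is accurate, then $Pv$ turns out to be small. So we need to know how large $v$ can be when $Pv$ is small.

**Proposition.** *Let $g\in\mathcal B$, $\xi\ge0$, $v=\min(g,\xi)$ and $\eta=\|Pv\|$. Then*
$$\|v\|^2\lesssim\eta^{3/2}\|g\|^{1/2},\tag{4}$$
*and, more precisely,*
$$\|v\|^2\lesssim\|v_+\|^{1/3}\big(\eta^{3/2}\|g\|^{1/2}\big)^{5/6}+\eta^{5/3}\|g\|^{1/3}.\tag{5}$$

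Beurling's uniqueness argument for distorted band-limited signals (see Landau & Miranker, 1961) gives $\|v\|^2\le\langle v,g\rangle\le\eta\|g\|$. That bound would lead to $n^{1/2}$ in place of $n^{1/4}$ below. The exponent $3/2$ in (4) is best possible, as the proof of theorem 2 shows.

**Theorem 1.** *Let $\hat f$ and $\tilde f$ be given by (1) and (2). For every $n\ge1$, every non-random $h>0$ and every square integrable density $f$,*

(i) $\mathrm{MISE}(\tilde f)\gtrsim1/(nh)$, *and*

(ii) $\mathrm{MISE}(\hat f)\lesssim\mathrm{MISE}(\tilde f)+h^{-1/4}\,\mathrm{MISE}(\tilde f)^{3/4}$.

*Consequently, $\mathrm{MISE}(\hat f)\lesssim n^{1/4}\,\mathrm{MISE}(\tilde f)$.*

All three bounds are attained at once, up to constants.

**Theorem 2.** *For every sufficiently large $n$ and every $h>0$, there is a Lipschitz density $f$ of bounded support for which the estimators (1) and (2) satisfy*

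(i) $\mathrm{MISE}(\tilde f)\asymp n^{-1}h^{-1}$,

(ii) $\mathrm{MISE}(\hat f)\asymp n^{-3/4}h^{-1}$, *and*

(iii) $\mathrm{MISE}(\hat c\,\hat f_+)\gtrsim n^{-3/4}h^{-1}$ *for every real factor $\hat c$, data-dependent or not.*

## 3. The unavoidable loss in case 2

Divide the line into bins $[jh,(j+1)h)$, and let $n_j$ be the number of observations in the $j$th bin. A *step density* is a density that is constant on each bin. For $\kappa>0$, define the shrunken histogram
$$\bar f(x)=\frac{n_j}{(n+\kappa)h}\qquad\text{for }jh\le x<(j+1)h.$$
Its mass is $n/(n+\kappa)$, so it belongs to case 2. For $\kappa=1$ it is the usual histogram with divisor $n+1$.

**Theorem 3.** *Let $n\ge1$, $h>0$ and $\kappa>0$. Suppose that an estimator $f^*$, with values in $L^2$, satisfies $\mathrm{MISE}(f^*)\le\mathrm{MISE}(\bar f)$ either*

(i) *for all step densities of bounded support, or*

(ii) *for all infinitely differentiable densities of bounded support.*

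*Then $f^*=\bar f$ for Lebesgue almost every sample. In particular, $f^*$ is not bona fide.*

Thus the extra term in theorem 2 of Glad et al. (2003) cannot be replaced by zero, whatever correction is used.

For a step density with bin probabilities $p_j$,
$$h\,\mathrm{MISE}(\bar f)=\frac{n+(\kappa^2-n)\sum p_j^2}{(n+\kappa)^2}.$$
This is constant when $\kappa=\sqrt n$. By theorem 3, that choice gives the unique minimax estimator over all step densities, and its mass is $\sqrt n/(\sqrt n+1)$. With finitely many bins, the classical minimax estimator of Steinhaus (1957) and Trybuła (1958) shares the remaining mass equally among them and is bona fide. On the whole line, every way of restoring this mass raises the maximum risk.

## 4. Illustrations and comparison

### 4.1. Where the exponent comes from

The following description is informal. The example in theorem 2 starts from the Fejér function
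$$F(x)=\Big\{\frac{\sin(x/2)}{x/2}\Big\}^2,$$
which has the least mass among the non-negative members of $\mathcal B$ with value 1 at the origin. Its tails come down to the noise level $\xi\approx n^{-1/2}$ at $|x|\approx n^{1/4}$. We deform $F$ into a function $g$ for which $\min(g,\xi)$ has almost no low frequencies, and take $f$ proportional to $(g-\xi)_+$.

The sinc estimator cannot tell $(g-\xi)_+$ from $g$. It therefore makes an error of about $\xi$ over a range of length $n^{1/4}$, which gives a squared error of $n^{-3/4}$. The correction removes precisely this error.

Glad et al. (2003, section 4) compare shifting with multiplicative normalization through examples. Part (iii) of theorem 2 shows that the difference can be a factor of order $n^{1/4}$, even if the multiplier is chosen with knowledge of $f$.

### 4.2. A single density

The density in theorem 2 changes with $n$, but the phenomenon does not require this.

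**Corollary.** *Let $0<\varepsilon<1/12$ and use $h=n^{-\varepsilon}$ in (1). There is a square integrable density for which*
$$\mathrm{MISE}(\hat f)>n^{1/4-3\varepsilon}\,\mathrm{MISE}(\tilde f)$$
*for infinitely many $n$. Such densities form a residual set in the metric $\|\cdot\|_1+\|\cdot\|$.*

## 5. Concluding remarks

1. Theorems 1 and 2 compare an estimator with its own correction, at the same bandwidth. They do not determine the ratio obtained when the two estimators are tuned separately.

2. In theorem 2 the bandwidth is optimal for $\tilde f$ up to a constant factor in MISE. Bandwidths $h'\le Ch$ are covered by theorem 1(i). For larger ones, $\|\tilde f\|^2\le1/(\pi h')$, while the construction gives $\|f\|^2\gtrsim1/h$.

3. The proposition is deterministic. As the proof of theorem 1 shows, it yields
$$\|\hat f-f\|^2\lesssim\|\tilde f-f\|^2+h^{-1/4}\big(\|\tilde f-f\|+\|\hat f-K_h*f\|\big)^{3/2}$$
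for every sample and every $h$, where $K_h=K(\cdot/h)/h$. This form also covers dependent data and data-driven bandwidths.

4. The proof of the proposition uses the sharp spectral cut-off of the sinc kernel and function theory in one variable. We make no claim about other kernels or higher dimensions.

## Appendix

The Fourier transform of $q$ is $\int e^{-itx}q(x)\,dx$, and $|S|$ is the Lebesgue measure of a set $S$. The Hardy space $H^2$ of the upper half-plane consists of the $L^2$ functions with spectrum in $[0,\infty)$. We use four classical facts; see Garnett (1981) for the first three and Loomis (1946) for the last.

* **(F1)** The product of two $H^2$ functions and a bounded analytic function belongs to $H^1$. A function in $H^1$ has integral zero and is the Poisson integral of its boundary values.
* **(F2)** (Schwarz–Pick) If $\psi$ is analytic with $\operatorname{Re}\psi>0$ in the upper half-plane, then $|\psi'(z)|\le\operatorname{Re}\psi(z)/\operatorname{Im}z$.
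* **(F3)** (Kolmogorov) For real $\gamma\in L^1$, let $\Lambda(z)=(i/\pi)\int\gamma(y)(z-y)^{-1}dy$, so that $\operatorname{Re}\Lambda$ is the Poisson integral of $\gamma$. Then $|\{x:|\Lambda(x+iy)|>t\}|\lesssim\|\gamma\|_1/t$ for all $y,t>0$.
* **(F4)** (Boole) For finitely many $m_i>0$ and real $x_i$, the set where $|\sum m_i/(x-x_i)|>t$ has measure $2\sum m_i/t$.

Fix an even probability density $k\in\mathcal B$ with $k(x)\asymp(1+|x|)^{-4}$. One is obtained by convolving $(1+x^2)^{-2}$ with a non-negative even Schwartz function in $\mathcal B$ and normalizing. For any $q\ge0$, the function $k*q$ varies by at most a fixed factor over distances up to 1.

For $g\in\mathcal B$, put $G=k*|g|$. Since $g$ is reproduced by convolution with a fixed Schwartz function,
$$|g|+|g'|+|g''|\lesssim G,\qquad\|G\|\le\|g\|.\tag{6}$$

Finally, let $\Phi_\xi(y)=\int_0^y\min(s,\xi)\,ds$, a convex function. With $u=(g-\xi)_+$ and $v=\min(g,\xi)$,
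$$\Phi_\xi(g)=\tfrac12v^2+\xi u,\qquad vg=v^2+\xi u,\qquad\tfrac12vg\le\Phi_\xi(g)\le vg.\tag{7}$$

### Proof of the proposition

The argument was suggested by the theorem of Neuwirth & Newman (1967) that positive $H^{1/2}$ functions are constant. The analytic cut-off in step 2 is a familiar device from interpolation of Hardy spaces; see Kislyakov (1999).

By homogeneity we may assume $\|g\|=1$, so that $\eta\le1$.

*Step 1: a weighted inequality.* We show that there is an absolute constant $D\ge1$ with the following property. If $\psi$ is bounded and analytic with positive real part in the upper half-plane, and $\omega(x)=\psi(x+2iD)=a(x)+ib(x)$, then
$$\int a\,G\min(G,\xi)\lesssim\eta\,\|\omega G\|.\tag{8}$$
Until $D$ is fixed, all constants are independent of it.

Put $a_1(x)=\operatorname{Re}\psi(x+iD)$. By (F2), $|b'|\le a/2$. Integrating (F2) along a path that rises to height $2D+|x-y|$, crosses over and descends, we also get
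$$a(x)+a_1(x)\lesssim(1+|x-y|/D)^2\,a(y).\tag{9}$$

Let $A=\int avg$, which is finite, and let $\varphi=ag-bg'$. Since $vg'$ is the derivative of $\Phi_\xi(g)$, integration by parts and (7) give
$$\langle v,\varphi\rangle=A+\int b'\,\Phi_\xi(g)\ge A/2.\tag{10}$$
By (6), $|\langle Pv,\varphi\rangle|\lesssim\eta\|\omega G\|$. It remains to estimate $\langle v-Pv,\varphi\rangle$.

Write $v-Pv=2\operatorname{Re}(e^{ix}Y)$ with $Y\in H^2$, and put $\Gamma=e^{ix}g$. Then $\Gamma,\Gamma'\in H^2$, and
$$e^{ix}\varphi=\omega\Gamma-b\Gamma'=\omega(\Gamma+i\Gamma')-ia\Gamma'.$$
By (F1), the first term on the right has integral zero against $Y$. Moreover, $a$ is the Poisson integral of $a_1$ at height $D$, and we may move the Poisson kernel onto $Y\Gamma'\in H^1$. Hence
$$|\langle v-Pv,\varphi\rangle|\le2\Big|\int aY\Gamma'\Big|=2\Big|\int a_1(x)\,Y(x+iD)\,\Gamma'(x+iD)\,dx\Big|.\tag{11}$$

Let $\theta$ be a Schwartz function whose Fourier transform is $e^{-t}$ for $t\ge0$ and zero for $t\le-1$. Write $\theta_D=\theta(\cdot/D)/D$, and define $k_D$ likewise. The function $e^{-ix}(v-Pv)-Y$ has spectrum in $(-\infty,-2]$, so
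$$Y(\cdot+iD)=\theta_D*\{e^{-ix}(v-Pv)\},\qquad\Gamma'(\cdot+iD)=(\theta_D)'*\Gamma.$$
Now use $|\theta|+|\theta'|\lesssim k$, together with $|v|=2v_+-v$ and $k_D*v=k_D*Pv$. This gives
$$|Y(\cdot+iD)|\lesssim k_D*\min(|g|,\xi)+k_D*|Pv|,\qquad|\Gamma'(\cdot+iD)|\lesssim D^{-1}k_D*|g|.$$

Two increasing functions of $|g|$ have non-negative covariance under any probability measure. Therefore
$$(k_D*|g|)\,\{k_D*\min(|g|,\xi)\}\le k_D*\{|g|\min(|g|,\xi)\}\le k_D*(vg).$$
Since $(1+|x|)^2k(x)$ is integrable, (9) implies $k_D*a_1\lesssim a$. With Young's inequality it also implies $\|a_1(k_D*|g|)\|\lesssim\|ag\|$. Thus (11) is at most a constant times $D^{-1}(A+\eta\|ag\|)$.

Returning to (10), we have
$$A\lesssim\eta\|\omega G\|+A/D.$$
Fix $D$ so large that the last term can be absorbed on the left.

Jensen's inequality gives
$$G\min(G,\xi)\le2\Phi_\xi(G)\le2k*\Phi_\xi(|g|)\le2k*(vg),$$
and $k*a\lesssim a$ by (9). So the left side of (8) is $\lesssim A$, and (8) follows.

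*Step 2: the distribution of $G$.* Suppose that $\xi>0$. Put
$$N(\tau)=\int\min(1,G^2/\tau^2)\le\tau^{-2},\qquad Q=\max_{\tau\ge\xi}\tau^{1/2}N(\tau).$$
We claim that
$$Q\lesssim(\eta/\xi)^{3/2}.\tag{12}$$

Let the maximum be attained at $t$, and write $N=N(t)$. Let $\gamma=G^{2/3}1_{\{G>t\}}$. Summing over $\tau=t,2t,4t,\dots$, we find
$$\|\gamma\|_1\lesssim\sum_\tau\tau^{2/3}N(\tau)\le\sum_\tau\min(Q\tau^{1/6},\tau^{-4/3})\lesssim Q^{8/9}.$$
With $\Lambda$ as in (F3), apply (8) to
$$\psi=\frac1{1+s\Lambda},\qquad s=cNQ^{-8/9}.$$
This function has positive real part and modulus at most 1.

If the constant $c$ is small enough, (F3) shows that $s|\Lambda(x+2iD)|\le1$ outside a set of measure at most $N/2$. At such points $a(x)\ge1/2$. Since $t\ge\xi$, we have $G\min(G,\xi)\ge\xi t\min(1,G^2/t^2)$. Hence the left side of (8) is at least $\xi tN/4$.

For the right side, take $C_0$ large. If $G(x)>C_0t$, then $\gamma\gtrsim G(x)^{2/3}$ on $[x-1,x+1]$. It follows that $\operatorname{Re}\Lambda(x+2iD)\gtrsim G(x)^{2/3}$, so $|\omega G|^2\lesssim s^{-2}\gamma$ at $x$. At all other points, $|\omega G|^2\lesssim\min(G^2,t^2)$. Thus $\|\omega G\|^2\lesssim t^2N+Q^{8/3}N^{-2}$, and (8) becomes
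$$\xi tN\lesssim\eta\,\big(tN^{1/2}+Q^{4/3}N^{-1}\big).$$
If the first term on the right is the larger, then $N\lesssim(\eta/\xi)^2$, and $Q^4=t^2N^4\le N^3$ gives (12). Otherwise $\xi Q^2=\xi tN^2\lesssim\eta Q^{4/3}$, which again gives (12).

From (12) we obtain
$$J:=\int\min(G,\xi)^{8/5}G^{2/5}\lesssim\xi^2\sum_{j\ge0}2^{2j/5}N(2^j\xi)\lesssim\eta^{3/2}\sum_{j\ge0}2^{-j/10}\lesssim\eta^{3/2}.\tag{13}$$
The bound $J\lesssim\eta^{3/2}$ is trivial when $\xi=0$. As $v_+\lesssim\min(G,\xi)$, we have in either case
$$\|v_+\|^2\lesssim\eta^{3/2}.\tag{14}$$

*Step 3: the negative part.* We have $v_-=g_-$. Put $w=k*g_-$.

Suppose $g(x)=-d<0$. By (6) and Taylor's formula, $g(x+y)+g(x-y)\le-d$ whenever $|y|\le c\{d/G(x)\}^{1/2}$, where $c$ is small enough that this range lies in $[-1,1]$. Hence $w(x)\gtrsim d^{3/2}G(x)^{-1/2}$. In other words, $g_-\lesssim w^{2/3}G^{1/3}$.

On each unit interval, $w$ and $G$ vary by bounded factors, and the integral of $g_-$ is $\lesssim w$. Summing over these intervals gives
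$$\|g_-\|^2\lesssim\int w^{5/3}G^{1/3}.$$
Now $w=\mu-k*Pv$, where $\mu=k*v_+$ satisfies $0\le\mu\le\min(G,\xi)$ and $\|\mu\|\le\|v_+\|$. By Hölder's inequality,
$$\|g_-\|^2\lesssim\int(\mu^2)^{1/6}\big(\mu^{8/5}G^{2/5}\big)^{5/6}+\int|k*Pv|^{5/3}G^{1/3}\le\|v_+\|^{1/3}J^{5/6}+\eta^{5/3}.$$
Together with (13), (14) and $\eta\le1$, this proves both (5) and (4). ∎

### Proof of theorem 1

By a change of scale we may take $h=1$. Write $g=\hat f$, $u=\tilde f$ and $m=E\|u-f\|^2$. Note that
$$\|u\|\le\|g\|\le\pi^{-1/2},\qquad Eg=Pf,\qquad E\|g-Pf\|^2\le1/(\pi n).$$

*Part (i).* Let $X_0$ be a further independent observation, and put $K_i=K(\cdot-X_i)$. Let $u^*$ be the corrected estimate, with shift $\xi^*$, obtained when $X_1$ is replaced by $X_0$. By (3) and exchangeability,
$$E\|u-u^*\|^2\le\frac2nE\langle u,K_1-K_0\rangle=\frac2nE\langle u-f,g-Pf\rangle\le\frac2n\Big(\frac m{\pi n}\Big)^{1/2}.$$
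It therefore suffices to prove $E\|u-u^*\|^2\gtrsim n^{-2}$ under the assumption $m\le\varepsilon_0/n$, where $\varepsilon_0\le1$ is a small absolute constant. This assumption implies $\|f\|\le2$.

We need three facts that hold for every sample. First, expand $\sin(x-X_i)$ by the addition formula, separate the coefficients by sign and apply (F4). This gives
$$|\{|g|>t\}|\lesssim1/t.\tag{15}$$

Secondly, $k*g=n^{-1}\sum k(\cdot-X_i)\ge0$, so $G\le2k*g_+\le2\xi+2k*u$. By (6) and (15),
$$\|u'\|_1\lesssim\int_{\{g>\xi\}}(\xi+k*u)\lesssim1.\tag{16}$$

Thirdly, there is an absolute $\delta>0$ such that $B=\{u>\delta/n\}$ satisfies $\int_Bu\ge1/2$. To see this, choose $\delta_1$ with $\int\min(k,2\delta_1)\le1/2$, and let $\delta\le\delta_1$. If $\xi\le\delta_1/n$, then Jensen's inequality gives
$$\int_Bu\ge\int(g-2\delta_1/n)_+\ge\int(k*g-2\delta_1/n)_+\ge1-\int\min(k,2\delta_1)\ge\tfrac12.$$
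If $\xi>\delta_1/n$, the mass of $u$ outside $B$ is at most $(\delta/n)|\{g>\xi\}|\lesssim\delta/\delta_1$, which is below $1/2$ for small $\delta$.

Put $q(y)=|B\cap[y-\rho,y+\rho]|/(2\rho)$. By (16), a small absolute $\rho$ gives
$$\langle q,u\rangle\ge\tfrac12-\rho\|u'\|_1\ge\tfrac38.$$
By (15), $\|q\|^2\le|B|\lesssim n/\delta$. So, if $\varepsilon_0$ is small enough,
$$Eq(X_0)=E\langle q,f\rangle\ge\tfrac38-C(\varepsilon_0/\delta)^{1/2}\ge\tfrac14.$$
As $0\le q\le1$, the event $q(X_0)\ge1/8$ has probability at least $1/8$. With $\sigma=1/128$, the event $|X_1-X_0|<\sigma$ has probability at most $2\sigma\|f\|^2\le1/16$. Thus, with probability at least $1/16$,
$$|X_1-X_0|\ge\sigma\quad\text{and}\quad|B\cap[X_0-\rho,X_0+\rho]|\ge\rho/4.\tag{17}$$

Considering separately the points where $u^*=0$ and where $u^*>0$, we see that on $B$
$$n|u-u^*|\ge\min\{\delta,\ |K_1-K_0-n(\xi-\xi^*)|\}.\tag{18}$$

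There is a $\delta_2>0$ such that, for all $|y|\ge\sigma$ and all real $\lambda$,
$$|\{x\in[-\rho,\rho]:|K(x-y)-K(x)-\lambda|\le\delta_2\}|\le\rho/8.$$
If not, take a sequence of counterexamples with $\delta_2\to0$. The values of $\lambda$ are bounded, so along a subsequence the functions converge uniformly on $[-\rho,\rho]$. The limit is either $K(\cdot-y)-K-\lambda$ with $y\ne0$, or $-K-\lambda$. It is analytic and non-constant, yet vanishes on a set of positive measure, which is impossible.

On the event (17), inequality (18) now gives $n^2\|u-u^*\|^2\ge(\rho/8)\min(\delta,\delta_2)^2$. This proves (i).

*Part (ii).* Let $v=g-u$. Then $Pv=(g-Pf)+P(f-u)$, so (4) gives
$$\|g-f\|^2\le2\|u-f\|^2+2\|v\|^2\lesssim\|u-f\|^2+\big(\|u-f\|+\|g-Pf\|\big)^{3/2}.$$
Take expectations and use Jensen's inequality and (i):
$$\mathrm{MISE}(\hat f)\lesssim m+(m+1/n)^{3/4}\lesssim m+m^{3/4}\lesssim n^{1/4}m.\qquad∎$$

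### Proof of theorem 2

Again take $h=1$. For $0<\xi\le1$, consider the extremal problem
$$W(\xi)=\min\Big\{\frac1\xi\int\Phi_\xi(g):\ g\in\mathcal B,\ g(0)=1\Big\}.$$
The Fejér function $F$ of section 4.1 is a competitor. It has integral $2\pi$ and satisfies $\Phi_\xi(F)\le\xi F-\frac12\xi\min(F,\xi)$. Hence
$$W(\xi)\le2\pi-\tfrac12\int\min(F,\xi)\le2\pi-c\,\xi^{1/2}.\tag{19}$$

*Step 1: the minimizer.* By (7), any competitor with value at most $2\pi$ has $\int u\le2\pi$ and $\|v\|^2\le4\pi\xi$. Since $g=Pu+Pv$, it also has $\|g\|\le\|K\|\int u+\|v\|\lesssim1$. Weak convergence in $\mathcal B$ implies pointwise convergence, so Fatou's lemma yields a minimizer $g_\xi=u_\xi+v_\xi$.

The derivative of $\Phi_\xi$ is Lipschitz, so the functional is differentiable on $L^2$. Thus $\langle v_\xi,q\rangle=0$ for every $q\in\mathcal B$ with $q(0)=\langle q,K\rangle=0$. It follows that
$$Pv_\xi=\lambda K,\qquad0\le\lambda=\langle v_\xi,g_\xi\rangle\le4\pi\xi,\tag{20}$$
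where the bounds come from (7). By (4),
$$\|v_\xi\|^2\lesssim\xi^{3/2}.\tag{21}$$

*Step 2: the limit of $W$.* We claim that $W(\xi)\to2\pi$ as $\xi\to0$. Given a sequence $\xi\to0$, pass to a subsequence along which $g_\xi$ converges weakly to some $g_0\in\mathcal B$. Then $g_0(0)=1$, and $g_0\ge0$ because $\|v_\xi\|\to0$. By Fatou's lemma, $\int g_0\le\liminf W(\xi)$.

The Fourier transform of $g_0$ is continuous, so it vanishes at every non-zero integer. The $2\pi$-periodization of $g_0$ therefore equals $(2\pi)^{-1}\int g_0$ almost everywhere. This constant bounds the continuous function $g_0$, so $\int g_0\ge2\pi$. With (19), the claim follows.

*Step 3: reversing (21).* For $s>0$,
$$\frac{\partial}{\partial s}\frac{\Phi_s(y)}s=-\frac{\min(y,s)^2}{2s^2}.$$
Also $|\min(y,s)|\le|\min(y,\xi)|$ when $s\le\xi$. Using $g_\xi$ as a competitor at level $\xi/2$, we get
$$W(\xi/2)-W(\xi)\le\frac{\|v_\xi\|^2}{2\xi}.$$
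Sum this over $\xi_j=2^{-j}n^{-1/2}$. By step 2 and (19),
$$\sum_{j\ge0}\frac{\|v_{\xi_j}\|^2}{2\xi_j}\ge c\,n^{-1/4}.$$
By (21), the $j$th term is $\lesssim2^{-j/2}n^{-1/4}$. So there is an absolute $j_0$ such that the terms with $j\le j_0$ add up to at least $\frac12cn^{-1/4}$. Taking the largest of them, we obtain a $\xi$ with
$$\xi\asymp n^{-1/2},\qquad\|v_\xi\|^2\asymp\xi^{3/2}.$$
Since $\eta\lesssim\xi$ and $\|g_\xi\|\lesssim1$, this also shows that the exponent in (4) is best possible.

Fix this $\xi$ and drop the subscript. Inequality (5) gives $\xi^{3/2}\lesssim\|v_+\|^{1/3}\xi^{5/4}+\xi^{5/3}$. Hence, for large $n$,
$$\|v_+\|^2\asymp\|v\|^2\asymp n^{-3/4}.\tag{22}$$

*Step 4: the density.* Let $Z=\int u\le2\pi$. From $1=g(0)=\langle u,K\rangle+\lambda/\pi\le(Z+\lambda)/\pi$, we get $Z\ge1$ for large $n$. Also $\|g\|\ge g(0)/\|K\|=\sqrt\pi$, so $\|u\|\ge1$ for large $n$.

Put $f=u/Z$. This is a Lipschitz density, and it has bounded support because $g$ tends to zero at infinity. By (20), $Pf=(g-\lambda K)/Z$. So the random function $R=\hat f-g/Z$ satisfies
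$$E\|R\|^2\le\frac1{\pi n}+\frac{\lambda^2}{\pi Z^2}\lesssim\frac1n.\tag{23}$$

By the lemma, $T(g/Z)=f$ and $T\hat f=\tilde f$. Hence $\|\tilde f-f\|\le\|R\|$. With theorem 1(i), this proves (i).

Next, $\hat f-f=v/Z+R$, so (22) and (23) prove (ii).

For (iii), let $d(p,q)$ be the distance from $p$ to the line spanned by $q$, so that $\|q\|\,d(p,q)=\|p\|\,d(q,p)$. As $\|f\|\gtrsim1$ and $\|\hat f_+\|\le1$,
$$\|\hat c\,\hat f_+-f\|\ge d(f,\hat f_+)\gtrsim d(\hat f_+,f).$$
Now $\|\hat f_+-g_+/Z\|\le\|R\|$, while $g_+=u+v_+$ and $\langle v_+,u\rangle=\xi Z$. Therefore
$$d(\hat f_+,f)\ge\|v_+\|/Z-\xi/\|u\|-\|R\|,$$
and (iii) follows from (22) and (23). ∎

### Proof of theorem 3

The proof combines the limiting Bayes method of Blyth (1951) with a stepwise argument in the manner of Hsuan (1979). Take $h=1$.

Assumption (ii) implies assumption (i). Indeed, approximate a step density of bounded support by mollification. Then $\mathrm{MISE}(\bar f)$ converges, because $\|\bar f\|\le1$, and Fatou's lemma applies to $\mathrm{MISE}(f^*)$.

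So assume (i), and put $\Delta=f^*-\bar f$. For step densities of bounded support we have $\|\bar f-f\|^2\le2$, and the assumption gives
$$E\|\Delta\|^2\le8,\qquad E\|\Delta\|^2\le2E\langle\Delta,f-\bar f\rangle.\tag{24}$$

Fix a finite non-empty set $S_0$ of bins. In this proof, constants may depend on $n$, $\kappa$ and $S_0$. For each $\ell$, choose a set $B_\ell$ of $\ell$ bins outside $S_0$.

For $S\subseteq S_0$, let $\Omega_S(\ell)$ be the set of samples $x\in\mathbb R^n$ that occupy every bin of $S$ and no bin outside $S\cup B_\ell$. Let $r(x)$ be the number of occupied bins in $B_\ell$, and put
$$U_S(\ell)=\int_{\Omega_S(\ell)}\|\Delta(x)\|^2\,\ell^{-r(x)}\,dx.$$
Counting the assignments of observations to bins shows that $\int_{\Omega_S(\ell)}\ell^{-r(x)}dx\lesssim1$.

We prove that $U_S(\ell)\to0$ as $\ell\to\infty$, by induction on the number $\#S$ of bins in $S$. Suppose this holds for all proper subsets of $S$, which is vacuous if $S$ is empty. Let $0<\alpha\le\kappa/(2\#S_0)$. Give the bin probabilities a Dirichlet prior, with parameter $\alpha$ for each bin of $S$ and $\beta=(\kappa-\alpha\#S)/\ell$ for each bin of $B_\ell$.

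Call these parameters $\alpha_j$; their sum is $\kappa$. The marginal density of the sample is
$$\frac{\prod_j\alpha_j(\alpha_j+1)\cdots(\alpha_j+n_j-1)}{\kappa(\kappa+1)\cdots(\kappa+n-1)},$$
with the product taken over occupied bins. On $\Omega_{S'}(\ell)$, for $S'\subseteq S$, this is $\asymp\alpha^{\#S'}\ell^{-r(x)}$, uniformly in $\alpha$ and $\ell$.

The posterior mean of $f-\bar f$ equals $\alpha/(n+\kappa)$ on the bins of $S$, equals $\beta/(n+\kappa)$ on those of $B_\ell$, and vanishes elsewhere. Its norm is $\lesssim\alpha+\ell^{-1/2}$.

Average (24) over the prior. The first inequality shows that $U_S(\ell)$ is bounded in $\ell$. The second, with the Cauchy–Schwarz inequality, gives
$$\alpha^{\#S}U_S(\ell)\lesssim(\alpha+\ell^{-1/2})\sum_{S'\subseteq S}\alpha^{\#S'}U_{S'}(\ell)^{1/2}.$$
Let $\ell\to\infty$ with $\alpha$ fixed. By the induction hypothesis, $U=\limsup U_S(\ell)$ satisfies $U\lesssim\alpha U^{1/2}$. Since $U$ does not depend on $\alpha$, it is zero. This completes the induction.

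For every $\ell$, the quantity $U_{S_0}(\ell)$ is at least the integral of $\|\Delta\|^2$ over the samples that occupy exactly the bins of $S_0$. That integral is therefore zero. As $S_0$ was arbitrary, $\Delta=0$ almost everywhere. ∎

### Proof of the corollary

The square integrable densities form a complete space in the stated metric. For fixed $n$, both estimators are bounded in $L^2$, so both values of MISE are continuous in $f$. Hence the set $O_n$ of densities satisfying the stated inequality is open.

By Baire's theorem, it suffices to show that $\bigcup_{n\ge n_0}O_n$ is dense for every $n_0$. Fix an infinitely differentiable density $f_0$ of bounded support. Such densities are dense, and constants below may depend on $f_0$.

Take $u$, $v$, $\xi$ and $Z$ from the proof of theorem 2. Put $u_h(x)=(Zh)^{-1}u((x-x_0)/h)$, define $v_h$ likewise, and let
$$f=(1-h)f_0+hu_h.$$
Then $f\to f_0$ as $n\to\infty$, whatever the choice of $x_0$.

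Let $v^\circ$ equal $\xi/Z$ on the support of $f_0$ and $hv_h$ elsewhere. Choose $x_0$ so large that $\|v^\circ-hv_h\|\lesssim n^{-1/2}$. We have $v^\circ\le\xi/Z$, with equality where $f>0$. So $T(f+v^\circ)=f$ by the lemma.

The Fourier transform of $f_0$ decreases faster than any power, which gives $\|K_h*f_0-f_0\|\lesssim n^{-1/2}$. By (20), $\|K_h*u_h-u_h-v_h\|\lesssim(nh)^{-1/2}$. Consequently
$$\|K_h*f-(f+v^\circ)\|\lesssim n^{-1/2}.$$
It follows that
$$\mathrm{MISE}(\tilde f)\le E\|\hat f-(f+v^\circ)\|^2\lesssim\frac1{nh},$$
whereas, by (22),
$$\mathrm{MISE}(\hat f)^{1/2}\ge\|K_h*f-f\|\ge\|hv_h\|-Cn^{-1/2}\gtrsim h^{1/2}n^{-3/8}.$$
The ratio of the two errors is thus $\gtrsim h^2n^{1/4}=n^{1/4-2\varepsilon}$, so $f\in O_n$ for all large $n$. ∎
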